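# Sharp Separation Rank Bounds for Deep Convolutional Networks with Shared Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Separation rank measures how strongly a function couples the two sides of a partition of its input. Cohen and Shashua bounded it for deep convolutional arithmetic circuits, but their lower bound can equal 1 when the true rank is exponential. Later work related the rank to a minimum cut in the pooling tree, with lower bounds that require either unshared weights or equal layer widths. We treat the original model, which has shared weights and arbitrary widths. For pooling windows of size four and every partition, we prove that the generic separation rank lies between $\mathrm{cut}^{\theta}$ and $\mathrm{cut}$, where $\theta=0.28946\ldots$ is the best possible exponent. This follows from a finer bound, valid for every window size $q\ge4$. The rank is at least the minimum cut obtained when each width $r$ is replaced by an explicit effective width $\kappa(r)\sim r/(q!)^{1/(q-1)}$. Among all unbounded functions with this property, $\kappa$ is pointwise the largest. We also determine the rank exactly for non-increasing widths under all partitions, and for arbitrary widths under checkerboard partitions of every scale.

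## 1 Introduction

The architecture of a convolutional network decides which dependencies in the data it can represent with few parameters. One way to quantify this is to split the input in two, and count how many products of a function of one part and a function of the other are needed to express the output. This count is the *separation rank*. Knowing it for every partition tells us which dependencies a choice of pooling windows and layer widths favors.

Cohen and Shashua (2017) began this analysis for convolutional arithmetic circuits, which are convolutional networks with linear activations and product pooling (Cohen et al., 2016). Their main theorem bounds the separation rank of a deep network with shared weights and pooling windows of size four. It separates finely interleaved partitions from the division of the input into two halves. For other partitions it can leave an exponential gap, because its lower bound accounts only for the first pooling layer.

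Subsequent results are phrased through cuts in the tree of pooling operations. Levine et al. (2018), building on Cui et al. (2016), proved that a minimum cut bounds the rank from above. For windows of size two and weights that may vary with location, they also gave a lower bound: the minimum cut after all widths are rounded down to powers of one integer. Cohen et al. (2018) gave bounds for binary trees with a single width and separate weights at each node. In phylogenetics, Casanellas and Fernández-Sánchez (2011) and Snyman et al. (2021) computed the corresponding rank for Markov models on trees. The theorem of Snyman et al. allows any invertible, positive transition matrices, so it settles the case of shared weights when all widths are equal. Hastings (2017) treated networks with one unrestricted tensor repeated at all vertices, for a fixed graph and dimensions tending to infinity.

These results do not determine the order of the logarithm of the rank when weights are shared and widths vary. That is the setting of the original theorem, and of the experiments that accompany it. It has an obstruction of its own. Sharing makes each pooling operation symmetric in its arguments, so a wide layer placed above a narrow one cannot use all of its channels, and this loss compounds with depth.

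We show that the compounded loss is a bounded factor per node of the cut, and we find its exact worst case. For windows of size $q\ge4$, the rank is at least the minimum cut computed with effective widths $\kappa(r)$. Here $\kappa(r)$ is the growth rate of the dimensions of the iterated $q$'th symmetric powers of $\mathbb R^r$. The bound holds for all depths, widths and partitions, and no value of $\kappa$ can be increased. For $q=4$ it gives
$$\mathrm{cut}^{\,0.28946\ldots}\ \le\ \text{separation rank}\ \le\ \mathrm{cut}.$$
The exponent is optimal, and it tends to 1 as the smallest width grows.

Sec. 2 fixes notation, and sec. 3 defines the networks. Sec. 4 introduces separation ranks and cuts, and recalls the theorem that we improve. Sec. 5 states our results, sec. 6 applies them to pooling geometry, and sec. 7 lists what remains open. Proofs are in app. A.

## 2 Preliminaries

We write $\mathbb N$ for the positive integers and $[n]=\{1,\dots,n\}$. The tensor product is denoted by $\otimes$, and the Kronecker product of matrices by $\odot$. Let $\mathcal A$ be a tensor of order $N$, and let $(I,J)$ be a partition of $[N]$. The *matricization* $[\![\mathcal A]\!]_{I,J}$ has rows indexed by the modes in $I$ and columns indexed by those in $J$, both in lexicographic order. The matricization of a tensor product is the Kronecker product of the matricizations of its factors under the induced partitions.

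A non-zero polynomial vanishes only on a set of Lebesgue measure zero. Applying this to a minor gives the following.

**Fact 1.** *A matrix whose entries are polynomials in real parameters attains its maximal rank for almost all values of the parameters.*

We need two ways of counting multisets. For real $x\ge1$, set
$$\sigma_j(x):=\frac{x(x+1)\cdots(x+j-1)}{j!},\qquad \sigma_0(x):=1 .$$
For $n\in\mathbb N$, $\sigma_j(n)$ is the number of multisets of size $j$ from $[n]$. It is also the dimension of the span of the $j$'th tensor powers of vectors in $\mathbb R^n$. Note that
$$\frac{x^j}{j!}\le\sigma_j(x)\le x^j,\qquad \frac{\sigma_j(x+1)}{\sigma_j(x)}=1+\frac jx,\qquad \frac{\sigma_{j+1}(x)}{\sigma_j(x)}=\frac{x+j}{j+1}. \tag{1}$$

For $p_1,\dots,p_j\in\mathbb N$, let $D(p_1,\dots,p_j)$ be the number of distinct multisets $\{i_1,\dots,i_j\}$ with $i_t\in[p_t]$ for all $t$. The function $D$ is symmetric, is unchanged by appending an argument equal to 1, and is at least $\max_t p_t$. If $p_1\le\dots\le p_j$, then sorting each multiset shows that $D(p_1,\dots,p_j)$ is the size of
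$$\Omega:=\{\nu\in\mathbb N^j:\ \nu_1\le\dots\le\nu_j,\ \ \nu_t\le p_t\text{ for all }t\}. \tag{2}$$

## 3 Convolutional arithmetic circuits

We use the deep network of Cohen and Shashua (2017), allowing any window size $q\ge2$. Their theorem concerns $q=4$. The input consists of $N=q^L$ patches $\mathbf x_1,\dots,\mathbf x_N$, and $M$ representation functions $f_1,\dots,f_M$ are applied to each patch. Hidden layer $l=0,\dots,L-1$ applies a $1\times1$ convolution with $r_l$ channels, and then takes products over disjoint windows of size $q$. The output is a linear function of the last hidden layer.

We call $\rho_0:=M$ and $\rho_l:=r_{l-1}$, for $l\in[L]$, the *widths* of the network. Channel $\alpha\in[r_l]$ of layer $l$ has a weight vector $\mathbf a^{l,\alpha}\in\mathbb R^{\rho_l}$, shared by all locations. The output weights are $\mathbf a^L\in\mathbb R^{\rho_L}$. The network computes
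$$h(\mathbf x_1,\dots,\mathbf x_N)=\sum_{d_1,\dots,d_N=1}^M\mathcal A_{d_1\dots d_N}\prod_{i=1}^Nf_{d_i}(\mathbf x_i).$$
Its coefficient tensor $\mathcal A$ is given by linear maps $\Phi^l$ from $\mathbb R^{\rho_l}$ to tensors of order $q^l$:
$$\Phi^0(\mathbf w)=\mathbf w,\qquad \Phi^{l+1}(\mathbf w)=\sum_{\alpha=1}^{r_l}w_\alpha\,\Phi^l(\mathbf a^{l,\alpha})^{\otimes q},\qquad \mathcal A=\Phi^L(\mathbf a^L). \tag{3}$$

The *pooling tree* $T$ is the complete $q$-ary tree with leaves $1,\dots,N$ at level 0 and root at level $L$. A node $v$ at level $l$ has width $\rho_v:=\rho_l$. We write $v_1,\dots,v_q$ for its children and $T_v$ for the subtree rooted at it.

## 4 Separation rank and cuts

The separation rank $\mathrm{sep}(h;I,J)$ is the least number of terms in an expression
$$h=\sum_\nu g_\nu\big((\mathbf x_i)_{i\in I}\big)\,g'_\nu\big((\mathbf x_i)_{i\in J}\big).$$

**Fact 2** (Cohen and Shashua, 2017, claim 1). *Suppose that $f_1,\dots,f_M$ are linearly independent in $L^2$, and that the factors $g_\nu,g'_\nu$ are required to lie in $L^2$. Then $\mathrm{sep}(h;I,J)=\mathrm{rank}[\![\mathcal A]\!]_{I,J}$.*

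We therefore study
$$R(I,J):=\max_{\text{weights}}\ \mathrm{rank}[\![\mathcal A]\!]_{I,J}.$$
By facts 1 and 2, this is the separation rank for almost all weights.

Let $I_v$ and $J_v$ be the sets of leaves of $T_v$ that lie in $I$ and in $J$. For $q=4$, theorem 1 of Cohen and Shashua (2017) states that
$$\min\{r_0,M\}^S\ \le\ R(I,J)\ \le\ c_{\rm root}. \tag{4}$$
Here $S$ counts the nodes of level 1 with both $I_v$ and $J_v$ non-empty. The numbers $c_v$ equal 1 at the leaves, and elsewhere $c_v=\min\{M^{\min\{|I_v|,|J_v|\}},\ \rho_v\prod_tc_{v_t}\}$.

A *cut* is a set $C$ of nodes, leaves allowed, that meets every path in $T$ from a leaf in $I$ to a leaf in $J$. For a function $\lambda:\mathbb N\to[1,\infty)$, define
$$\mathrm{cut}_\lambda(I,J):=\min_{C}\prod_{v\in C}\lambda(\rho_v).$$
When $\lambda$ is the identity we write $\mathrm{cut}(I,J)$.

## 5 Correlation analysis

We first give a lower bound on $R(I,J)$ that is computed in one pass over the tree (sec. 5.1). We then introduce effective widths (sec. 5.2), and use them to compare this bound with the minimum cut (sec. 5.3).

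### 5.1 A bottom-up bound

We attach a pair $(p_v,p'_v)$ of positive integers to every node. A leaf in $I$ gets $(M,1)$, and a leaf in $J$ gets $(1,M)$. At an internal node $v$, set
$$P_v:=\min\{\rho_v,D(p_{v_1},\dots,p_{v_q})\},\qquad P'_v:=\min\{\rho_v,D(p'_{v_1},\dots,p'_{v_q})\},$$
$$m_v:=\min\{P_v,P'_v\},\qquad p_v:=\lfloor P_v/m_v\rfloor,\qquad p'_v:=\lfloor P'_v/m_v\rfloor. \tag{5}$$
Informally, $P_v$ and $P'_v$ count the channels of $v$ that each side of the partition can tell apart. The node contributes a factor $m_v$ to the rank, and passes the surplus to its parent. At every node $\min\{p_v,p'_v\}=1$. Define
$$\Lambda(I,J):=\prod_{v\text{ internal}}m_v .$$

**Claim 1.** *For all $q\ge2$, all widths and all partitions,*
$$\Lambda(I,J)\le R(I,J)\le\mathrm{cut}(I,J).$$
*Moreover, $\Lambda(I,J)\ge\min\{r_0,M\}^S$ and $\mathrm{cut}(I,J)\le c_{\rm root}$, so both bounds are at least as strong as those in eq. 4.*

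*Proof.* See app. A.1. ∎

The upper bound is that of Levine et al. (2018), stated in terms of nodes. The lower bound is new, and it is exact in the following two situations.

**Claim 2.** *Let $q\ge2$.*

*(a) If $M\ge r_0\ge\dots\ge r_{L-1}$, then $R(I,J)=\Lambda(I,J)=\mathrm{cut}(I,J)$ for every partition.*

*(b) Let the widths be arbitrary, and define $n_0:=M$ and $n_{l+1}:=\min\{r_l,\sigma_q(n_l)\}$. Fix $l<L$. Suppose that the leaves below each node of level $l$ lie all in $I$ or all in $J$. Suppose also that each node $v$ of level $l+1$ has $j_v\le q/2$ children of the first kind. Then*
$$R(I,J)=\Lambda(I,J)=\prod_{v\text{ of level }l+1}\min\{r_l,\sigma_{j_v}(n_l)\}.$$

*Proof.* See app. A.2. ∎

For equal widths, the equality of $R$ and $\mathrm{cut}$ in part (a) also follows from Snyman et al. (2021).

### 5.2 Effective width

Part (b) shows that a block of $q^l$ patches on one side of the partition supplies at most $\sigma_q^{\circ l}(M)$ dimensions, where $\circ l$ denotes $l$-fold composition. This suggests measuring the supply per patch. For $x\ge1$, define the *effective width*
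$$\kappa(x):=\lim_{l\to\infty}\big(\sigma_q^{\circ l}(x)\big)^{1/q^l}. \tag{6}$$
The limit exists because the sequence is non-increasing, by eq. 1, and bounded below by 1. In the language of polynomial dynamics, $\kappa$ is the Böttcher function of $\sigma_q$ (see Milnor, 2006). We also put
$$\beta:=(q!)^{1/(q-1)},\qquad \theta(x):=\frac{\log\kappa(x)}{\log x}\quad(x\ge2).$$

**Claim 3.** *Let $q\ge2$.*

*(a) We have $\kappa(1)=1$, $\kappa(\sigma_q(x))=\kappa(x)^q$ and $x/\beta\le\kappa(x)\le(x+q)/\beta$. The function $\theta$ is positive and non-decreasing, and tends to 1.*

*(b) For all $p_1,\dots,p_q\in\mathbb N$, $\ \kappa(D(p_1,\dots,p_q))\ge\prod_{t=1}^q\kappa(p_t)$.*

*(c) If $q\ge4$, then $\kappa(n)/(n+1)$ is non-increasing on $\mathbb N$. In particular, $\kappa(n)\ge(n+1)/\beta$.*

*Proof.* See app. A.3. ∎

Part (b) is an equality when all the $p_t$ agree. It says that, measured through $\kappa$, pooling unequal supplies is never worse than pooling equal ones.

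### 5.3 Deep network

**Theorem 1.** *Consider the deep network with shared weights and pooling windows of size $q\ge4$.*

*(i) For every depth, all widths and every partition,*
$$\mathrm{cut}_\kappa(I,J)\ \le\ \Lambda(I,J)\ \le\ R(I,J)\ \le\ \mathrm{cut}(I,J).$$

*(ii) We always have $R(I,J)\ge\mathrm{cut}(I,J)^{\theta(2)}$. If all widths are at least $n$, for an integer $n\ge2$, then $R(I,J)\ge\mathrm{cut}(I,J)^{\theta(n)}$.*

*(iii) These bounds are optimal. If $\lambda:\mathbb N\to[1,\infty)$ is unbounded and $R(I,J)\ge\mathrm{cut}_\lambda(I,J)$ for all depths, widths and partitions, then $\lambda(n)\le\kappa(n)$ for every $n$. For no $n\ge2$ can the exponent $\theta(n)$ in (ii) be increased.*

*For $q\in\{2,3\}$, parts (i) and (ii) hold with $\kappa^{3/4}$ in place of $\kappa$ and $\frac34\theta$ in place of $\theta$.*

*Proof.* See app. A.4. ∎

For $q=4$ we have $\beta=24^{1/3}<2.89$. The orbit of 2 under $\sigma_4$ begins $2,\ 5,\ 70,\ 1088430$. Claim 3(a) therefore places $\kappa(2)^{64}$ between $1088430/\beta$ and $1088434/\beta$, which gives
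$$\kappa(2)=1.22218\ldots,\qquad\theta(2)=0.28946\ldots$$
Similarly, $\kappa(64)^4\ge766480/\beta>64^3$, so $\theta(64)>3/4$.

## 6 Inductive bias through pooling geometry and widths

A pooling geometry is an assignment of patch locations to the leaves of $T$. By theorem 1, $\log R(I,J)$ and $\log\mathrm{cut}(I,J)$ agree up to a factor that depends only on $q$. This classifies all partitions under any geometry. Along a sequence of networks and partitions with $q$ fixed, the separation rank is polynomial in $N$ exactly when the minimum cut is. It is exponential in $N$ exactly when the minimum cut is.

Neither bound in eq. 4 is within a constant power of the rank. The lower bound is 1 whenever no window of the first layer is split. For the upper bound, let all widths equal $r\ge2$, and let $I$ be the set of leaves below one node of level $\lceil L/2\rceil$. Then $c_{\rm root}=r^{\lfloor L/2\rfloor}$, while $R(I,J)=r$ by claim 2(b).

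As an illustration, take the widest deep arithmetic circuit in the experiments of Cohen and Shashua (2017), with $2\times2$ pooling. It has $N=1024$, $M=2$ and $r_l=128$. Claim 2(b), with all $j_v=2$, covers the checkerboards whose squares have side $2^l$. The table lists base-2 logarithms.

| Side of a square | 1 | 2 | 4 | 8 | 16 |
|---|---|---|---|---|---|
| Lower bound in eq. 4 | 256 | 0 | 0 | 0 | 0 |
| Exact rank | $256\log_23\approx406$ | $64\log_215\approx250$ | 112 | 28 | 7 |
| Minimum cut | 512 | 448 | 112 | 28 | 7 |
| Upper bound in eq. 4 | 512 | 512 | 147 | 35 | 7 |

The first two columns show that the rank can fall far below the minimum cut at practical widths. For $q\ge4$, a constant widening removes the shortfall. Replace every width $\rho$, including $M$, by $\lfloor\beta\rho\rfloor$. Claim 3(c) gives $\kappa(\lfloor\beta\rho\rfloor)\ge\rho$, so the widened network reaches the minimum cut of the original one under all partitions at once.

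## 7 Discussion

For convolutional arithmetic circuits with shared weights and arbitrary widths, the minimum cut determines the separation rank up to a constant power. For windows of size at least four we found the optimal power, and the optimal effective width of every layer. The extremal partitions consist of large one-sided blocks, where the only loss comes from repeated symmetrization.

Three questions remain. First, theorem 1 is sharp in the worst case, but it is not an exact formula for every architecture and partition. Second, for windows of size two or three we only place the optimal exponent between $\frac34\theta(2)$ and $\theta(2)$. Third, the results concern exact ranks under product pooling. They do not bound approximation errors, and they do not cover rectifier networks.

## A Deferred proofs

### A.1 Proof of claim 1

**Upper bound.** Unrolling eq. 3 gives
$$\mathcal A_{d_1\dots d_N}=\sum_s a^L_{s(\rm root)}\prod_{v\ne\rm root}a^{\,\mathrm{level}(v),\,s(\mathrm{parent}(v))}_{s(v)}\ \prod_{i=1}^N\mathbf 1[s(i)=d_i],$$
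where $s$ ranges over all labelings of the nodes with $s(v)\in[\rho_v]$. Fix a cut $C$ and the labels on it. Every factor involves one node or two adjacent nodes. The sum over the remaining labels is therefore a product of a constant, the indicators of the leaves in $C$, and one term for each component of $T\setminus C$. The term of a component depends only on the indices $d_i$ of its leaves.

No component has leaves in both $I$ and $J$, so this product has a matricization of rank at most 1. Summing over the $\prod_{v\in C}\rho_v$ labelings of $C$ proves $R(I,J)\le\mathrm{cut}(I,J)$.

**Comparison with eq. 4.** By induction, $c_v$ is the weight of a cut of $T_v$. That cut is either the smaller of $I_v$ and $J_v$, or $v$ together with cuts of the subtrees of its children. Hence $\mathrm{cut}(I,J)\le c_{\rm root}$. Each of the $S$ split nodes of level 1 has $m_v\ge\min\{r_0,M\}$, because $D$ is at least its largest argument. Hence $\Lambda(I,J)\ge\min\{r_0,M\}^S$.

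**Lower bound.** Call a matrix *injective* if its columns are linearly independent. Let $F$ be a matrix-valued polynomial map on $\mathbb R^n$. We say that $F$ is *$(K,p)$-independent* if there are a matrix $Y$ with $K$ columns and points $\mathbf u_1,\dots,\mathbf u_p$ such that
$$\big[\,F(\mathbf u_1)Y\ \big|\ \cdots\ \big|\ F(\mathbf u_p)Y\,\big]$$
is injective. We call $Y$ a *witness*. Three observations will be used.

- For a given witness, almost all choices of the points work, by fact 1.
- The property is preserved by decreasing $p$, and by permuting the rows or columns of $F$.
- The property implies that $F$ has rank at least $K$ at some point, so $F^\top$ is $(K,1)$-independent.

The first lemma handles the symmetry caused by weight sharing: all factors are evaluated at the same point.

**Lemma 1.** *Let $F_1,\dots,F_j$ be linear matrix-valued maps on $\mathbb R^n$, where $F_t$ is $(K_t,p_t)$-independent. Then $F(\mathbf u):=F_1(\mathbf u)\odot\cdots\odot F_j(\mathbf u)$ is $\big(\prod_tK_t,\ D(p_1,\dots,p_j)\big)$-independent.*

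*Proof.* Reordering Kronecker factors only permutes rows and columns, so we may assume $p_1\le\dots\le p_j=:p$. Let $Y_t$ be witnesses, and put $Y:=\bigodot_tY_t$ and $K:=\prod_tK_t$.

By fact 1, we can choose $\mathbf u_1,\dots,\mathbf u_p$ so that, with $C_{t,i}:=F_t(\mathbf u_i)Y_t$, the matrix $[C_{t,1}|\cdots|C_{t,p_t}]$ is injective for every $t$. The block rows of a left inverse are matrices $E_{t,i}$ with
$$E_{t,i}\,C_{t,i'}=\delta_{ii'}\,\mathrm{Id}\qquad\text{for }i,i'\le p_t .$$
Nothing is assumed about $E_{t,i}C_{t,i'}$ for $i'>p_t$. By linearity of the $F_t$,
$$\Gamma(z_1,\dots,z_p):=F\Big(\sum_iz_i\mathbf u_i\Big)Y=\bigodot_t\sum_{i=1}^pz_iC_{t,i}.$$
For $\mu$ in the set $\Omega$ of eq. 2, let $\Gamma_\mu$ be the coefficient of $z_{\mu_1}\cdots z_{\mu_j}$ in $\Gamma$. For $\nu\in\Omega$, let $E_\nu:=\bigodot_tE_{t,\nu_t}$. Then
$$E_\nu\Gamma_\mu=\sum_{(i_1,\dots,i_j)}\ \bigodot_tE_{t,\nu_t}C_{t,i_t},$$
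where the sum is over the distinct rearrangements of $\mu$.

A summand can be non-zero only if, for every $t$, either $i_t=\nu_t$ or $i_t>p_t\ge\nu_t$. When $\sum_t\mu_t\le\sum_t\nu_t$, this forces $(i_1,\dots,i_j)=\nu$. In that case $E_\nu\Gamma_\mu$ is the identity if $\mu=\nu$, and zero otherwise. Order $\Omega$ by the sum of the entries. The block matrix $(E_\nu\Gamma_\mu)_{\nu,\mu}$ is then triangular with identity blocks on the diagonal. Hence the concatenation $[\Gamma_\mu]_{\mu\in\Omega}$ is injective.

It remains to replace these $|\Omega|$ coefficients by $|\Omega|$ values of $\Gamma$. We use finite differences, as in classical interpolation on downward closed grids. Encode $\mu\in\Omega$ by the vector $\mathbf k=(k_2,\dots,k_p)$ of multiplicities of $2,\dots,p$ in $\mu$, and write $|\mathbf k|=\sum_ik_i$. Replacing an element of an admissible multiset by 1 keeps it admissible. The set $\mathcal K$ of these vectors is therefore closed downward. If $\mathbf k\in\mathcal K$ encodes $\mu$, then
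$$\lim_{\varepsilon\to0}\ \varepsilon^{-|\mathbf k|}\sum_{\mathbf 0\le\mathbf k'\le\mathbf k}(-1)^{|\mathbf k|-|\mathbf k'|}\prod_i\binom{k_i}{k'_i}\ \Gamma(1,\varepsilon\mathbf k')=\Big(\prod_ik_i!\Big)\,\Gamma_\mu .$$
Injectivity is an open condition. So for small $\varepsilon\ne0$, the concatenation of these difference quotients has rank $K|\Omega|$. Its columns lie in the column span of $[\Gamma(1,\varepsilon\mathbf k)]_{\mathbf k\in\mathcal K}$. That matrix has exactly $K|\Omega|$ columns, so it is injective. Each of its blocks has the form $F(\mathbf u)Y$, as required. ∎

The lemma also holds for $j=0$, where $F$ is the constant $1\times1$ matrix 1 and both parameters equal 1.

The second lemma joins the two sides of the partition. Its final cancellation resembles the one in lemma 3 of Snyman et al. (2021).

**Lemma 2.** *Let $F,G$ be matrix-valued polynomial maps on $\mathbb R^n$. Suppose that $F$ is $(K,P)$-independent and $G^\top$ is $(K',m)$-independent, where $m\le P\le r$. Then for almost all $\mathbf u_1,\dots,\mathbf u_r\in\mathbb R^n$, the linear map*
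$$H(\mathbf w):=\sum_{\alpha=1}^rw_\alpha\,F(\mathbf u_\alpha)\odot G(\mathbf u_\alpha)$$
*is $(KK'm,\lfloor P/m\rfloor)$-independent.*

*Proof.* Let $p:=\lfloor P/m\rfloor$, and index the first $pm$ points by pairs $(i,k)\in[p]\times[m]$. Let $Y$ and $X^\top$ be witnesses for $F$ and $G^\top$. For almost all choices of the points, both of the following hold.

1. The concatenation $[F(\mathbf u_{ik})Y]_{i,k}$ is injective.
2. For each $i$, the matrix $S_i$ obtained by stacking $XG(\mathbf u_{i1}),\dots,XG(\mathbf u_{im})$ vertically has full row rank $K'm$.

Fix such points. By fact 1, there is a matrix $Z$ with $K'm$ columns for which all the matrices $S_iZ$ are invertible. Let $\mathbf w^i\in\mathbb R^r$ be the indicator vector of $\{(i,k):k\in[m]\}$. We show that $Y\odot Z$ is a witness for $H$ at the points $\mathbf w^1,\dots,\mathbf w^p$.

Suppose that $\sum_iH(\mathbf w^i)(Y\odot Z)\,\xi_i=0$ for some vectors $\xi_i$. Multiplying on the left by $\mathrm{Id}\odot X$ gives
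$$\sum_{i,k}\big(F(\mathbf u_{ik})Y\odot\mathrm{Id}_{K'}\big)\big(\mathrm{Id}_K\odot XG(\mathbf u_{ik})Z\big)\,\xi_i=0 .$$
By property 1, $(\mathrm{Id}_K\odot XG(\mathbf u_{ik})Z)\,\xi_i=0$ for all $i$ and $k$. For fixed $i$, these equations together say that $(\mathrm{Id}_K\odot S_iZ)\,\xi_i=0$. Thus $\xi_i=0$. ∎

We now apply the lemmas to the network. For a node $v$ of level $l$, let $H_v(\mathbf w)$ be the matricization of $\Phi^l(\mathbf w)$ under the partition $(I_v,J_v)$ of its leaves. For $v$ of level $l+1$, eq. 3 gives
$$H_v(\mathbf w)=\sum_{\alpha=1}^{r_l}w_\alpha\bigodot_{t=1}^qH_{v_t}(\mathbf a^{l,\alpha}). \tag{7}$$
Let $K_v$ be the product of $m_u$ over the internal nodes $u$ of $T_v$. We choose the weights one layer at a time, so that at every node
$$H_v\text{ is }(K_v,p_v)\text{-independent}\quad\text{and}\quad H_v^\top\text{ is }(K_v,p'_v)\text{-independent}. \tag{8}$$
At a leaf, $H_v(\mathbf w)$ is $\mathbf w$ or $\mathbf w^\top$, and eq. 8 holds.

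Suppose that the weights of layers $0,\dots,l-1$ are fixed, and that eq. 8 holds at level $l$. Let $v$ have level $l+1$. Let $F$ be the Kronecker product of the maps $H_{v_t}$ with $p'_{v_t}=1$. Let $G$ be the Kronecker product of the remaining maps, all of which have $p_{v_t}=1$. Arguments equal to 1 do not affect $D$. Hence lemma 1 shows that $F$ is $(K,P_v)$-independent and $G^\top$ is $(K',P'_v)$-independent, where $KK'=\prod_tK_{v_t}$.

Up to fixed permutations of rows and columns, eq. 7 is the map $H$ of lemma 2, with $\mathbf u_\alpha=\mathbf a^{l,\alpha}$ and $r=\rho_v$. If $P_v\ge P'_v$, that lemma gives the first half of eq. 8 for almost all weights of layer $l$. The second half follows because $p'_v=1$. If $P_v<P'_v$, we apply the same argument to the transposes.

Level $l+1$ has finitely many nodes, and each excludes only a null set of weights. A single shared choice of the weights of layer $l$ therefore works for all of them, which completes the induction. At the root, eq. 8 provides output weights $\mathbf a^L$ with
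$$\mathrm{rank}[\![\mathcal A]\!]_{I,J}=\mathrm{rank}\,H_{\rm root}(\mathbf a^L)\ge K_{\rm root}=\Lambda(I,J).\qquad∎$$

### A.2 Proof of claim 2

We begin with a criterion for comparing $\Lambda$ with a minimum cut, which is used again in app. A.4. Its proof is a dynamic program of the kind familiar from parsimony (Fitch, 1971).

**Lemma 3.** *Let $\lambda:\mathbb N\to[1,\infty)$ satisfy $\lambda(1)=1$. Suppose that at every internal node*
$$\min\Big\{\lambda(\rho_v),\ \prod_t\lambda(p_{v_t})\Big\}\le m_v\,\lambda(p_v), \tag{9}$$
*and that the same holds with $p'$ in place of $p$. Then $\mathrm{cut}_\lambda(I,J)\le\Lambda(I,J)$.*

*Proof.* Give a set $C$ of nodes the weight $\prod_{u\in C}\lambda(\rho_u)$. Let $x_v$ be the least weight of a cut of $T_v$ that also meets every path from $I_v$ to $v$, endpoints included. Define $x'_v$ in the same way with $J_v$. We prove by induction that
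$$x_v\le K_v\lambda(p_v),\qquad x'_v\le K_v\lambda(p'_v).$$
At a leaf both are equalities. Since $\min\{p_v,p'_v\}=1$, the two inequalities imply that $T_v$ has a cut of weight at most $K_v$.

At an internal node there are two candidates for $x_v$. One is the union of the sets that attain $x_{v_1},\dots,x_{v_q}$. The other is $v$ together with a cheapest cut of each $T_{v_t}$. Hence
$$x_v\le\Big(\prod_tK_{v_t}\Big)\min\Big\{\prod_t\lambda(p_{v_t}),\ \lambda(\rho_v)\Big\}\le K_v\lambda(p_v).$$
The argument for $x'_v$ is the same. Taking $v$ to be the root proves the lemma. ∎

**Part (a).** We show by induction that $p_v,p'_v\in\{1,\rho_v\}$. This is true at the leaves. At an internal node, $P_v=1$ if all the $p_{v_t}$ equal 1. Otherwise some $p_{v_t}\ge\rho_v$, and then $P_v=\rho_v$. In both cases $P_v=\min\{\rho_v,\prod_tp_{v_t}\}$, and the same holds for $P'_v$.

Thus $P_v,P'_v\in\{1,\rho_v\}$, the divisions in eq. 5 are exact, and $p_v,p'_v\in\{1,\rho_v\}$. In particular, eq. 9 and its primed version hold with equality when $\lambda$ is the identity. Lemma 3 and claim 1 give $\mathrm{cut}\le\Lambda\le R\le\mathrm{cut}$.

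**Part (b).** By induction on the level, a node of level $l$ gets the pair $(n_l,1)$ or $(1,n_l)$, according to the side containing its leaves. By eq. 1, $\sigma_j(n_l)$ is non-decreasing in $j$. So a node $v$ of level $l+1$ has $m_v=\min\{r_l,\sigma_{j_v}(n_l)\}$, and $\Lambda(I,J)$ is at least the stated product.

For the converse, eq. 3 shows by induction that the image of $\Phi^l$ has dimension at most $n_l$. Write $\phi^\alpha:=\Phi^l(\mathbf a^{l,\alpha})$. The space
$$W_v:=\mathrm{span}\{(\phi^\alpha)^{\otimes j_v}:\alpha\in[r_l]\}$$
then has dimension at most $\min\{r_l,\sigma_{j_v}(n_l)\}$. The tensor $\mathcal A$ is a linear combination of tensors $\bigotimes_v(\phi^{\alpha_v})^{\otimes q}$, where $v$ runs over level $l+1$. The matricization of each has all its columns in $\bigotimes_vW_v$. Hence $R(I,J)$ is at most the stated product, and claim 1 completes the proof. ∎

### A.3 Proof of claim 3

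**Part (a).** The two identities follow from eq. 6. For the bounds, note that
$$\frac{x^q}{q!}\le\sigma_q(x),\qquad \sigma_q(x)+q\le\sigma_q(x)+\sigma_{q-1}(x+1)=\sigma_q(x+1)\le\frac{(x+q)^q}{q!}.$$
Since $q!=\beta^{q-1}$, these read $(x/\beta)^q\le\sigma_q(x)/\beta$ and $(\sigma_q(x)+q)/\beta\le((x+q)/\beta)^q$. Iterating $l$ times, taking $q^l$'th roots and letting $l\to\infty$ gives $x/\beta\le\kappa(x)\le(x+q)/\beta$. In particular, $\theta(x)\to1$. Also $\beta\le q$, so $\kappa(2)^q=\kappa(q+1)>1$ and $\theta(2)>0$.

Call $\psi:[1,\infty)\to[1,\infty)$ *geometrically convex* if $t\mapsto\log\psi(e^t)$ is convex and non-decreasing. The function $\sigma_q$ has this property, because $\log(e^t+i)$ is convex and increasing for $i\ge0$. The property is preserved by composition, positive powers and pointwise limits, so $\kappa$ has it too. As $\log\kappa(1)=0$, it follows that $\theta$ is non-decreasing.

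For later use, convexity shows that every geometrically convex $\psi$ satisfies
$$u\ge u_0\ge1\ \text{ and }\ \frac{u'}{u}\ge\frac{u_0'}{u_0}\ge1\quad\Longrightarrow\quad\frac{\psi(u')}{\psi(u)}\ge\frac{\psi(u'_0)}{\psi(u_0)}. \tag{10}$$

**Part (b).** We first compare the two orders of composing symmetric powers. The next lemma is a monotone form of the dimension inequality predicted by the conjecture of Foulkes (1950). Its proof does not use the conjecture.

**Lemma 4.** *For $1\le j\le q$, the ratio $\sigma_q(\sigma_j(n))/\sigma_j(\sigma_q(n))$ is non-decreasing in $n\in\mathbb N$.*

*Proof.* Fix $n$ and $j$. We must show that $U_q\ge V_q$, where
$$U_q:=\frac{\sigma_q(\sigma_j(n+1))}{\sigma_q(\sigma_j(n))},\qquad V_q:=\frac{\sigma_j(\sigma_q(n+1))}{\sigma_j(\sigma_q(n))}.$$
If $j=1$ the two are equal. If $n=1$, both equal $\binom{q+j}{j}$. So let $n,j\ge2$. Since $U_j=V_j$, it suffices to prove that $U_{q+1}/U_q\ge V_{q+1}/V_q$ for all $q\ge j$.

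Put
$$g(u):=1+\frac1u,\qquad s:=n+q,\qquad y:=\sigma_q(n),\qquad \alpha:=\frac n{\sigma_j(n)},\qquad\tau:=\frac{q(n-1)-1}{y}.$$
The sum of a multiset of size $q$ from $[n]$ takes $q(n-1)+1$ different values. Hence $y>q(n-1)$ and $0\le\tau\le1$. By eq. 1 and telescoping,
$$\frac{U_{q+1}}{U_q}=\frac{\sigma_j(n+1)+q}{\sigma_j(n)+q}=1+\frac j{n+\alpha q}=\prod_{k=0}^{j-1}g(n+\alpha q+k). \tag{11}$$

Next, let $\bar y:=\sigma_q(n+1)=ys/n$. By eq. 1, $\sigma_{q+1}(n)=ys/(q+1)$ and $\sigma_{q+1}(n+1)=\bar y(s+1)/(q+1)$. Therefore
$$\frac{V_{q+1}}{V_q}=\prod_{k=0}^{j-1}\frac{\sigma_{q+1}(n+1)+k}{\bar y+k}\cdot\frac{y+k}{\sigma_{q+1}(n)+k}=\prod_{k=0}^{j-1}\frac{s+1-\eta_k}{s-\delta_k},$$
where $\eta_k:=\frac{nk}{\bar y+k}$ and $\delta_k:=\frac{(n-1)k}{y+k}$. From $\bar y+k\le(y+k)s/n$ we get
$$\delta_k-\eta_k\le\varepsilon_k:=\frac k{y+k}\cdot\frac{nq-n-q}{s},$$
and $\varepsilon_k\ge0$ because $n,q\ge2$. The $k$'th factor is thus at most $g\big((s-\delta_k)/(1+\varepsilon_k)\big)$. Moreover,
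$$\frac{s-\delta_k}{1+\varepsilon_k}\ge s-\delta_k-s\varepsilon_k=s-\frac{k\,(nq-q-1)}{y+k}\ge s-k\tau>0 .$$
Since $g$ is decreasing,
$$\frac{V_{q+1}}{V_q}\le\prod_{k=0}^{j-1}g(s-k\tau). \tag{12}$$

The arguments of $g$ in eq. 11 and eq. 12 form arithmetic progressions of length $j$, with steps 1 and $\tau\le1$. The function $\log g$ is convex and decreasing. Its sum over a progression therefore does not increase when we shrink the step about the midpoint, or when we move the midpoint to the right. So it suffices to compare the midpoints, that is, to show that $n+\alpha q+\frac{j-1}2\le s-\tau\frac{j-1}2$. This is equivalent to
$$(1+\tau)\,\frac{j-1}2\le q(1-\alpha).$$

If $n=2$, then $\alpha=\frac2{j+1}$ and $\tau=\frac{q-1}{q+1}$. The inequality becomes $\frac{q(j-1)}{q+1}\le\frac{q(j-1)}{j+1}$, which holds as $j\le q$.

If $n\ge3$, then, because $\sigma_j(n)/n$ is increasing in $n$, we have $\alpha\le\frac6{(j+1)(j+2)}\le\frac1j$. The right side is then at least $j-1$, and the left side is at most $j-1$. ∎

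**Lemma 5.** *For $1\le j\le q$, the ratio $\kappa(\sigma_j(n))/\kappa(n)^j$ is non-decreasing in $n\in\mathbb N$.*

*Proof.* Let $A_l(n):=\sigma_q^{\circ l}(\sigma_j(n))$ and $B_l(n):=\sigma_j(\sigma_q^{\circ l}(n))$. We show by induction on $l$ that $A_l/B_l$ is non-decreasing in $n$. For $l=0$ the ratio is constant.

Assume the statement for $l$. The ratio equals 1 at $n=1$, so $A_l\ge B_l$. Write
$$\frac{A_{l+1}(n)}{B_{l+1}(n)}=\frac{\sigma_q(A_l(n))}{\sigma_q(B_l(n))}\cdot\frac{\sigma_q\big(\sigma_j(\sigma_q^{\circ l}(n))\big)}{\sigma_j\big(\sigma_q(\sigma_q^{\circ l}(n))\big)}.$$
The first factor is non-decreasing by eq. 10, and the second by lemma 4. This completes the induction. Finally, by eq. 1 and eq. 6, $(A_l(n)/B_l(n))^{1/q^l}$ tends to $\kappa(\sigma_j(n))/\kappa(n)^j$. ∎

To prove (b), sort the arguments so that $p_1\le\dots\le p_q$. For $p_1\le n\le p_q$, put
$$D_n:=D(\min\{p_1,n\},\dots,\min\{p_q,n\}).$$
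We show by induction on $n$ that $\kappa(D_n)\ge\prod_t\kappa(\min\{p_t,n\})$. For $n=p_1$ we have $D_n=\sigma_q(n)$, and equality holds.

In passing from $n$ to $n+1\le p_q$, the last $j$ arguments rise from $n$ to $n+1$, for some $1\le j<q$. The other arguments are unchanged. Group the tuples of eq. 2 by their first $q-j$ entries. A prefix that ends in $i\le n$ has $\sigma_j(n-i+1)$ completions before the step, and $\sigma_j(n-i+2)$ after it. The ratio of these numbers is $1+\frac j{n-i+1}\ge1+\frac jn$. The prefix of ones alone has $\sigma_j(n)$ completions before the step. Hence
$$D_n\ge\sigma_j(n),\qquad\frac{D_{n+1}}{D_n}\ge1+\frac jn=\frac{\sigma_j(n+1)}{\sigma_j(n)}.$$
By eq. 10 and lemma 5,
$$\frac{\kappa(D_{n+1})}{\kappa(D_n)}\ge\frac{\kappa(\sigma_j(n+1))}{\kappa(\sigma_j(n))}\ge\Big(\frac{\kappa(n+1)}{\kappa(n)}\Big)^j .$$
This is the inductive step. The case $n=p_q$ is (b).

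**Part (c).** For $x'\ge x\ge1$ we have $\sigma_q(x')/\sigma_q(x)\le(x'/x)^q$. Iterating gives $\kappa(x')/\kappa(x)\le x'/x$. Applying this with $x=\sigma_q(n)$ and $x'=\sigma_q(n+1)$, we obtain for every $q\ge2$
$$\frac{\kappa(n+1)}{\kappa(n)}\le\Big(1+\frac qn\Big)^{1/q}. \tag{13}$$
The right side is non-increasing in $q$. For $q\ge4$ it therefore suffices to check that $1+\frac4n\le\big(1+\frac1{n+1}\big)^4$. For $n=1$ this is $5\le\frac{81}{16}$. For $n\ge2$ it follows from $\frac4{n+1}+\frac6{(n+1)^2}\ge\frac4n$. Thus $\kappa(n)/(n+1)$ is non-increasing. By part (a) its limit is $1/\beta$, which gives the last assertion. ∎

### A.4 Proof of theorem 1

**Part (i).** In view of claim 1 and lemma 3, it suffices to verify eq. 9 for $\lambda=\kappa$. Eq. 5 gives $p_v\le P_v$ and $P_v+1\le m_v(p_v+1)$. Using claim 3(b) and then claim 3(c),
$$\min\Big\{\kappa(\rho_v),\prod_t\kappa(p_{v_t})\Big\}\le\kappa(P_v)\le\frac{P_v+1}{p_v+1}\,\kappa(p_v)\le m_v\,\kappa(p_v). \tag{14}$$
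The same computation applies to the primed quantities.

**Part (ii).** For $\rho\ge n\ge2$, claim 3(a) gives $\kappa(\rho)=\rho^{\theta(\rho)}\ge\rho^{\theta(n)}$. The inequality $\kappa(\rho)\ge\rho^{\theta(n)}$ also holds for $\rho=1$. Both assertions now follow from part (i).

**Part (iii).** Fix $n\in\mathbb N$, $l\ge0$ and any depth $L>l$. Let $M=n$, and give all hidden layers the same width $r$. Since $\lambda$ is unbounded, we can choose $r\ge n$ with $\lambda(r)\ge\lambda(n)^{q^l}$. Let $I$ consist of the leaves below the first child of each node of level $l+1$, and let $J$ be its complement.

A cut must separate $I_v$ from $J_v$ within each of the $N/q^{l+1}$ disjoint subtrees rooted at level $l+1$. In each subtree it therefore contains an internal node, or all of $I_v$, or all of $J_v$. Each option has weight at least $\lambda(n)^{q^l}$. Together with claim 2(b), applied with all $j_v=1$, this gives
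$$\mathrm{cut}_\lambda(I,J)\ge\lambda(n)^{N/q},\qquad R(I,J)\le\big(\sigma_q^{\circ l}(n)\big)^{N/q^{l+1}}.$$
If $R(I,J)\ge\mathrm{cut}_\lambda(I,J)$, then $\lambda(n)\le(\sigma_q^{\circ l}(n))^{1/q^l}$. Letting $l\to\infty$ gives $\lambda(n)\le\kappa(n)$.

All widths in these examples are at least $n$. Taking $\lambda(\rho)=\rho^\vartheta$ with $\vartheta>0$ shows that any exponent valid for such networks satisfies $n^\vartheta\le\kappa(n)$, that is, $\vartheta\le\theta(n)$. This argument applies to every $q\ge2$.

**Windows of size two and three.** The first inequality in eq. 14 holds for every $q\ge2$. Eq. 13 gives $\kappa(n+1)/\kappa(n)\le\sqrt{(n+2)/n}$. Telescoping, and using $P_v\le m_vp_v+m_v-1\le(2m_v-1)p_v$, we get
$$\frac{\kappa(P_v)}{\kappa(p_v)}\le\sqrt{\frac{P_v(P_v+1)}{p_v(p_v+1)}}\le\sqrt{(2m_v-1)\,m_v}\le m_v^{4/3}.$$
The last step is $(2m-1)^3\le m^5$. This is checked directly for $m=1,2$, and follows from $8m^3\le m^5$ for $m\ge3$. Hence eq. 9 and its primed version hold for $\lambda=\kappa^{3/4}$. Parts (i) and (ii) follow as before, with $\kappa^{3/4}$ and $\frac34\theta$. ∎
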